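\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{defin}{Definition}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\defined}[1]{\textbf{\emph{#1}}}

\title{Tight Approximation Bounds for Direct Control Sets\\ under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner can move a game to a desired equilibrium by making some players adopt their target strategies, so that following them is a best response for everybody else. Polevoy and Schweichhart proved that the smallest such direct control set in an $n$-player game cannot be approximated within $n^{1-\epsilon}$, unless $\mathrm{P}=\mathrm{NP}$, using games in which every utility depends on all the players. We obtain the same hardness for two-colour coordination games on unweighted graphs of maximum degree $6$, and for general games of degree $3$. We then determine the order of the best possible ratio. Assuming the Exponential Time Hypothesis (ETH), the best polynomial-time ratio for games of degree at most $\Delta$ is $\Theta(n\log\Delta/\log n)$, throughout the range $3\le\Delta\le n$. This is $\Theta(n)$ for unrestricted games and $\Theta(n/\log n)$ for bounded degree. Under ETH and mild growth conditions, ratio $r$ takes time $\min\{\Delta,r\}^{\Theta(n/r)}$. For $\Delta\ge6$, both lower bounds hold already for two-colour coordination games. When both equilibria are strict, the best polynomial-time ratio under ETH is $\Theta(\Delta)$.
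\end{abstract}

\section{Introduction}

A community can keep a convention merely because nobody gains by abandoning it alone. A planner who prefers another stable state may convince a few members to act as they would in that state, and leave the others to follow out of their own interest. Since every person convinced costs effort, she wants to approach as few as possible. How close to the minimum can she get with limited computation?

Polevoy and Schweichhart~\cite{PS} call a group that suffices a direct control set. Their main hardness theorem excludes a polynomial-time $n^{1-\epsilon}$-approximation for every $\epsilon>0$, unless $\mathrm{P}=\mathrm{NP}$, even when each of the $n$ players has two strategies and both the initial and the target profiles are Nash equilibria. This leaves two questions. First, every utility in their reduction tests a global property of the whole profile, so one may hope to do much better when people have simple preferences and few acquaintances. Second, the theorem does not say whether ratios such as $n/\log n$ are attainable, or what additional running time can buy. We answer both questions, the second under the Exponential Time Hypothesis (ETH).

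Section~\ref{sec:model} gives the model and Section~\ref{sec:related} discusses earlier work. In Section~\ref{sec:hard}, we first prove the $n^{1-\epsilon}$ bound, still assuming only $\mathrm{P}\neq\mathrm{NP}$, for players who have two colours, at most six neighbours, and the sole wish to match as many neighbours as possible (Theorem~\ref{thm:np}). Our main result follows (Theorem~\ref{thm:main}): if every player has at most $\Delta$ neighbours, $3\le\Delta\le n$, then under ETH the best ratio attainable in polynomial time has order
\[
 \frac{n\log\Delta}{\log n}.
\]
Theorem~\ref{thm:trade} extends this to superpolynomial time, under ETH and mild growth conditions, with bounds that match up to a constant factor in the exponent. Section~\ref{sec:special} treats two easier cases, namely strict equilibria and very small degrees. Section~\ref{sec:potential} turns to potential games. It transfers the hardness to linear congestion games, gives an unconditional bound for black-box utilities, and proves that two-colour coordination games admit a computably sublinear ratio in polynomial time exactly when $\mathrm{FPT}=\mathrm{W}[2]$.

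\section{Model}\label{sec:model}

A game has players $N=\{1,\dots,n\}$, explicitly listed strategy sets $S_i$, and utilities $u_i$ that can be evaluated in polynomial time. It comes with a simple undirected graph on $N$, such that $u_i$ depends only on the strategies of $\Gamma[i]$, the set consisting of $i$ and her neighbours~\cite{KLS}. The \defined{degree} of the game is the maximum degree of this graph. Taking the complete graph imposes no restriction on the game. A Nash equilibrium (NE) is always pure, and it is \defined{strict} if every player uses her unique best response.

An \defined{instance} consists of a game, an initial profile $s$ and a target NE $d$. For $A\subseteq N$, let $x^A$ be the profile in which $A$ plays according to $d$ and the others play according to $s$.

\begin{defin}[\cite{PS}]
Call a player $i\notin A$ \defined{content} under $A$ if $d_i$ is a best response to $x^A_{-i}$. The set $A$ is a \defined{direct control set} (DCS) if every player outside $A$ is content.
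\end{defin}

The set $N$ is always a DCS. We write $\opt$ for the minimum size of a DCS, and an \defined{$r$-approximation} returns a DCS of size at most $r\cdot\opt$. Algorithms are deterministic unless stated otherwise, and logarithms are binary. A degree bound $\Delta=\Delta(n)\le n$ is an integer function computable in time polynomial in $n$. Inequalities between functions of $n$ need only hold for large $n$.

We mostly use the following case of coordination games on graphs~\cite{Apt}.

\begin{defin}
In the \defined{majority game} on a graph, each player chooses colour $0$ or $1$, and her utility is the number of her neighbours with the same colour. A \defined{swap instance} is a majority game with an NE $s$ and the target $d_i=1-s_i$ for all $i$. It is \defined{strict} if $s$ is strict.
\end{defin}

Exchanging the colours preserves the utilities. Hence $d$ is indeed an NE, and it is strict whenever $s$ is.

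We call a CNF formula \defined{sparse} if each clause has two or three literals, on distinct variables, and each variable appears in at most three clauses. Satisfiability of sparse formulas is NP-hard, by a reduction from 3-SAT that increases the number of clauses linearly~\cite{Tovey}. ETH asserts that, for some $\delta'>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\delta'\nu})$. By the sparsification lemma~\cite{IPZ} and this reduction, ETH yields a constant $\delta>0$ such that
\begin{equation}\label{eq:eth}
\text{sparse formulas with $m$ clauses cannot be decided in time } O(2^{\delta m}).
\end{equation}

\subsection{Basic Properties}

\begin{observation}\label{obs:local}
Let $A\subseteq A^*$, where $A^*$ is a DCS. If $i\notin A$ is not content under $A$, then $A^*\setminus A$ meets $\Gamma[i]$.
\end{observation}
\begin{proof}
Otherwise $i\notin A^*$, and her neighbours act identically in $x^A$ and $x^{A^*}$. She is then not content under $A^*$ either.
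\end{proof}

In a majority game, put $\mu(i)=u_i(d_i,s_{-i})-u_i(1-d_i,s_{-i})$. If $j$ is a neighbour of $i$ and $s_j\ne d_j$, put $e(j,i)=1$ when $d_j=d_i$ and $e(j,i)=-1$ when $d_j\neq d_i$. For all other pairs put $e(j,i)=0$. Controlling $j$ changes the advantage of $d_i$ over $1-d_i$ by $2e(j,i)$. Therefore, $i\notin A$ is content if and only if
\begin{equation}\label{eq:margin}
 \mu(i)+2\sum_{j\in A}e(j,i)\ge0.
\end{equation}

Divide the neighbours of $i$ into her \defined{friends} $F(i)$, who share her colour in $s$, and her \defined{rivals} $R(i)$, who do not. Both relations are symmetric. Her \defined{surplus} is $\sigma(i)=|F(i)|-|R(i)|$. The profile $s$ is an NE exactly when all the surpluses are nonnegative, and a strict NE exactly when they are all positive. In a swap instance, \eqref{eq:margin} becomes
\begin{equation}\label{eq:content}
 2\bigl(|F(i)\cap A|-|R(i)\cap A|\bigr)\ge\sigma(i).
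\end{equation}

\section{Related Work}\label{sec:related}

Several models describe steering a game by fixing the actions of some players. Como, Durand and Fagnani~\cite{CDF} allow a whole sequence of best responses in a supermodular game, and prove that the resulting targeting problem is NP-complete. The related target set selection problem is hard to approximate~\cite{Chen}. Di Ianni and Varricchio~\cite{DV} prove strong inapproximability for a bounded number of rounds when some neighbours exert a negative influence. Negative influence drives our construction too, but we must produce it from pure coordination while keeping both end profiles stable. Huang et al.~\cite{Huang} instead move between equilibria by paying rewards over several rounds.

Our methods owe much to the study of minimum independent dominating set. Punishing any violated constraint by a huge solution goes back to Irving~\cite{Irving} and Halld\'orsson~\cite{Hall}. For that problem, hardness linear in the degree appears in~\cite{CC}, and inapproximability based on W[2] in~\cite{DFMR}. Bonnet, Lampis and Paschos~\cite{BLP} record the generic $r$-approximation in time about $(er)^{n/r}$, which we use. They prove an ETH lower bound of $2^{n^{1-\epsilon}/r^{1+\epsilon}}$ for independent domination, and point out that PCP-based arguments often cannot distinguish $2^{n/r}$ from $r^{n/r}$. For direct control sets we make this distinction, and both behaviours occur. Grouping parts of a formula into blocks (see, e.g.,~\cite{CHKX}), padding, bounded search trees and hiding one exceptional value from an oracle algorithm are standard tools.

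The closest work is~\cite{PS}, and we know of no later improvement of its hardness theorem. Its proof encodes deleting vertices to obtain a tree. The same paper gives a local ratio algorithm whose ratio is the number of players who can influence one utility, assuming player-wise monotonicity. Theorem~\ref{thm:np} shows that without monotonicity no such guarantee is possible in polynomial time, even at degree $3$, unless $\mathrm{P}=\mathrm{NP}$. For coordination games, \cite{PS} proves NP-completeness with a monochromatic target. Our targets use both colours, and the construction depends on this.

\section{Hardness and Matching Algorithms}\label{sec:hard}

We let certain players, the guards, check the constraints of a formula. The difficulty is that the planner can silence any guard by controlling her. With few neighbours, a guard cannot make this expensive on her own. We therefore attach all the guards to one long ring, built so that controlling a single guard forces the planner to control a constant fraction of all the players.

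\subsection{The Ring Construction}

\begin{defin}
A \defined{selection system} consists of a finite set $U$, a list of \defined{demands}, which are subsets of $U$ of size at least $2$, and a list of $p\ge2$ \defined{conflicts}, which are two-element subsets of $U$. If $v\in U$ lies in $\alpha(v)$ demands and $\kappa(v)$ conflicts, we require $\kappa(v)\ge\max\{1,\alpha(v)\}$.

A \defined{selection} is a set $T\subseteq U$ that meets every demand and includes no conflict as a subset. The system is \defined{$D$-bounded} if $2|Q|-1\le D$ for every demand $Q$ and $2\kappa(v)\le D$ for every $v\in U$.
\end{defin}

\begin{lemma}\label{lem:ring}
Given integers $D\ge6$ and $n\ge40p$ and a $D$-bounded selection system with $p$ conflicts, one can build in polynomial time a swap instance with $n$ players and degree at most $D$, such that:
\begin{enumerate}
\item if $T$ is a selection, then $\opt\le2|T|+2\lceil p/D\rceil$;
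\item if there is no selection, then $\opt\ge n/10$.
\end{enumerate}
At least $2n/5$ of its players have surplus $0$.
\end{lemma}

\begin{proof}
We describe the graph together with the colouring $s$.

\emph{The core.} Take two disjoint copies of the following graph.
\begin{itemize}
\item Each $v\in U$ has an \emph{element player} of colour $0$.
\item Each demand has a \emph{demand guard} of colour $0$, adjacent to its elements.
\item Each conflict has a \emph{conflict guard} of colour $1$, adjacent to its two elements.
\item The conflict guards are split into $\lceil p/D\rceil$ nonempty groups of size at most $D$. Each group has a \emph{helper} of colour $1$, adjacent to all its members.
\end{itemize}
Join all the $2p$ conflict guards in one cycle. For each $v\in U$, connect its two element players by $\kappa(v)-\alpha(v)$ paths, each with four new inner players coloured $0,1,1,0$ in this order.

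\emph{The ring.} Let $L=2\lfloor n/16\rfloor$. The ring players are the pairs $(t,j)\in\mathbb Z_L\times\mathbb Z_4$. Player $(t,j)$ has colour $t\bmod2$ and is adjacent to $(t,j\pm1)$ and $(t\pm1,j)$. The four players with a given $t$ form \emph{layer}~$t$.

Reserve one layer of colour $0$ for each conflict, and $|Q|-1$ layers of colour $1$ for each demand $Q$, never using a layer twice. In a reserved layer $t$, join $(t,0)$ to the first copy of the corresponding guard, join $(t,2)$ to the second copy, and add the edge between $(t,0)$ and $(t,2)$. Finally, add isolated players of colour $0$ to reach $n$ players.

\emph{Sizes.} We have $\sum_Q|Q|=\sum_v\alpha(v)\le\sum_v\kappa(v)=2p$. Thus there are at most $p$ demands, and $|U|\le 2p$. Each colour has $\lfloor n/16\rfloor\ge2p$ layers, which suffices for the reservations. The core has at most $4p$ element players, $4p$ guards, $2p$ helpers and $8p$ path players, in total at most $18p\le n/2$. The ring has $4L\le n/2$ players, so everything fits. Since $n\ge80$, we also have $L\ge n/8-2\ge n/10$.

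\emph{Equilibrium.} The numbers of friends and rivals are as follows.
\[
\begin{array}{l|c|c|c}
\text{player}&\text{friends}&\text{rivals}&\text{surplus}\\\hline
\text{element } v&\kappa(v)&\kappa(v)&0\\
\text{guard of demand } Q&|Q|&|Q|-1&1\\
\text{conflict guard}&3&3&0\\
\text{helper}&\text{from $1$ to $D$}&0&\ge1\\
\text{path player}&1&1&0\\
\text{ring player adjacent to a guard}&3&3&0\\
\text{other ring player}&2&2&0\\
\text{isolated player}&0&0&0
\end{array}
\]
In particular, the friends of a conflict guard are one helper and two conflict guards, and her rivals are two element players and one ring player. The table shows that $s$ is an NE and that the degree is at most $D$. All the $4L\ge 2n/5$ ring players have surplus $0$.

\emph{Part 1.} Let $A$ consist of both copies of $T$ and all the helpers. We check~\eqref{eq:content}. Only conflict guards can have a rival in $A$. Each of them has at most one, because $T$ includes no conflict, and she also has her helper in $A$, so she is content. A demand guard has surplus $1$, a friend in $A$ and no rival in $A$, so she is content. Every other player outside $A$ has surplus $0$ and no rival in $A$.

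\emph{Part 2.} Let $A$ be a DCS with $|A|<n/10\le L$. All the friends of a ring player lie in her own layer. If she has a rival in $A$, then by~\eqref{eq:content} either she or one of her friends belongs to $A$. Hence
\begin{equation}\label{eq:spread}
\text{if a player of layer $t$ has a rival in $A$, then $A$ meets layer $t$.}
\end{equation}
Player $(t,j)$ is a rival of $(t+1,j)$. So if $A$ met one layer, it would meet all the $L$ layers, which its size forbids. Thus $A$ avoids the ring. Every guard is a rival of some ring player, so by~\eqref{eq:spread} $A$ contains no guard.

Let $T$ be the set of elements whose first copy is in $A$, and consider the guards of the first copy, who must all be content. A demand guard has positive surplus, so she has a friend in $A$, which means that $T$ meets her demand. A conflict guard has at most one friend in $A$, namely her helper. Hence at most one of her two elements is in $T$. Therefore, $T$ is a selection.
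\end{proof}

\subsection{Reductions}

A larger degree lets one controlled player account for more clauses. This is the source of the factor $\log\Delta$.

\begin{lemma}\label{lem:blocks}
Given a sparse formula $\varphi$ with $m$ clauses and an integer $D\ge6$, one can, in time polynomial in $m$ and $D$, either decide $\varphi$ or produce an integer $k\le7m/\log D+1$ and a $D$-bounded selection system with at most $kD/2$ conflicts. The system has a selection of size at most $k$ if $\varphi$ is satisfiable, and no selection otherwise.
\end{lemma}

\begin{proof}
Let $b\ge1$ be the largest integer with $6\cdot18^{b-1}\le D$. Then $D<6\cdot18^b\le108^b$, so $b>(\log D)/7$. Split the clauses into $k=\lceil m/b\rceil$ blocks of at most $b$ clauses each.

An element is a block together with a choice of one literal from each of its clauses, no two chosen literals being complementary. The elements of each block form a demand. Two elements of different blocks are in conflict if they choose complementary literals. A satisfying assignment gives a selection by choosing a true literal in every clause. Conversely, one element per block taken from a selection gives consistent literals that satisfy all the clauses.

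A demand has at most $3^b$ elements. An element chooses at most $b$ literals, the complement of each appears in at most two clauses, and each such appearance is chosen by at most $3^{b-1}$ elements. Thus $\kappa(v)\le2b\,3^{b-1}\le2\cdot6^{b-1}$. It follows that $2|Q|-1\le D$, that $2\kappa(v)\le D$, and that the number of conflicts is at most
\[
 \tfrac12\cdot k3^b\cdot2\cdot6^{b-1}=3k\cdot18^{b-1}\le kD/2.
\]

To meet the remaining requirements, apply the following rules as long as possible. Deleting an element removes it from its demand and discards its conflicts.
\begin{itemize}
\item If a demand is empty, report that $\varphi$ is unsatisfiable.
\item If an element is in no conflict, delete its demand and all the elements of that demand.
\item If a demand equals $\{v\}$, delete this demand, $v$, and all the elements in conflict with $v$.
\end{itemize}
The demands always partition the remaining elements, so the deletions do not change whether a selection exists. They also preserve the bounds above. At the end, every demand has at least two elements and $\alpha(v)=1\le\kappa(v)$ for all $v$. If fewer than two conflicts remain, then at most two elements remain, and we decide $\varphi$ directly. Otherwise we have a selection system, and any selection can be thinned to one element per demand.
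\end{proof}

General utilities let us lower the degree to $3$.

\begin{lemma}\label{lem:cubic}
Given a sparse formula $\varphi$ with $m$ clauses and an integer $n\ge18m$, one can build in time polynomial in $n$ an instance of degree at most $3$, with $n$ players, two strategies per player and equilibria $s$ and $d$, such that $\opt\le4m$ if $\varphi$ is satisfiable, and $\opt\ge n/4$ otherwise.
\end{lemma}

\begin{proof}
The strategies are $0$ and $1$, with $s=(0,\dots,0)$ and $d=(1,\dots,1)$. Create a player for each variable, whose strategy we read as its truth value. For each occurrence of a literal, create a \emph{witness} and a \emph{guard}. This uses at most $9m$ players. The other $L\ge n/2\ge9m$ players form a cycle $(z_t)_{t\in\mathbb Z_L}$.

Join each guard to her witness, to her variable player, and to a cycle player used by no other guard. In each clause, join the first witness to the other one or two witnesses. All the degrees are at most $3$.

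Some players \emph{object}, depending on the strategies of their neighbours.
\begin{itemize}
\item The first witness of a clause objects if all its other witnesses play $0$.
\item A guard objects if her witness plays $1$, her literal is false, and her cycle player plays $0$.
\item Player $z_t$ objects if $z_{t+1}$ plays $0$, while $z_{t-1}$ or a guard adjacent to $z_t$ plays $1$.
\end{itemize}
Nobody else ever objects. A player's utility is $-1$ if she plays $1$ while objecting, and $0$ otherwise. Thus $s$ is an NE, and a player is content exactly when she does not object. Every objection requires a neighbour playing $0$, so $d$ is an NE too.

Given a satisfying assignment, control the true variables and, in each clause, one witness of a true literal. These are at most $4m$ players, and no uncontrolled player objects.

Conversely, let $A$ be a DCS with $|A|<n/4\le L/2$. If $z_{t-1}$ or a guard adjacent to $z_t$ is in $A$, then $z_t$ or $z_{t+1}$ is in $A$. So if $A$ contained a guard or a cycle player, it would contain at least half of the cycle. Hence it contains neither. Each clause has a witness in $A$, since otherwise its first witness is uncontrolled and objects. The guard of this controlled witness does not object, so her literal is true. The variable players therefore satisfy $\varphi$ in $x^A$.
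\end{proof}

\begin{proposition}\label{prop:gap}
Let $\varphi$ be a sparse formula with $m$ clauses, let $D\ge3$ and $n$ be integers, and suppose that
\[
 n\ge40KD,\qquad\text{where } K=\frac{7m}{\log D}+1.
\]
In time polynomial in $n$, one can either decide $\varphi$ or build an instance of degree at most $D$, with $n$ players, two strategies per player and equilibria $s$ and $d$, such that $\opt\le4K$ if $\varphi$ is satisfiable, and $\opt\ge n/20$ otherwise. For $D\ge6$, it is a swap instance.
\end{proposition}

\begin{proof}
Note that $m,D\le n$. For $D\le5$ we have $K\ge m$, and Lemma~\ref{lem:cubic} applies. For $D\ge6$, apply Lemma~\ref{lem:blocks} and then Lemma~\ref{lem:ring}, which is allowed because $40p\le20KD\le n$. If $\varphi$ is satisfiable, then $\opt\le2k+2\lceil k/2\rceil\le4K$.
\end{proof}

Consequently, an $r$-approximation decides $\varphi$ whenever
\begin{equation}\label{eq:decide}
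 4Kr<n/20,
\end{equation}
since it then returns fewer than $n/20$ players exactly when $\varphi$ is satisfiable. The first consequence contains the hardness theorem of~\cite{PS}.

\begin{theorem}\label{thm:np}
Unless $\mathrm{P}=\mathrm{NP}$, for no $\epsilon>0$ is there a polynomial-time $n^{1-\epsilon}$-approximation for swap instances of degree at most $6$. The same holds for games of degree at most $3$ with two strategies per player, where $s$ and $d$ are equilibria.
\end{theorem}

\begin{proof}
By decreasing $\epsilon$, assume that $1/\epsilon$ is an integer. Take $D=6$ or $D=3$, respectively, and $n=(2000m)^{1/\epsilon}$, which is polynomial in $m$. Since $K\le8m$, we have $n\ge40KD$ and $4Kn^{1-\epsilon}\le32n/2000$, which gives~\eqref{eq:decide}.
\end{proof}

\subsection{Branching Algorithm}

Algorithm~\ref{alg:branch} finds a player who is not content and tries every addition that could affect her. It needs no monotonicity.

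\begin{algorithm}[ht]
\caption{\textbf{Branch}$(A,k)$}\label{alg:branch}
\lIf{$A$ is a DCS}{\Return $A$}
\lIf{$|A|=k$}{\Return $N$}
Choose a player $i\notin A$ who is not content under $A$\;
\Return a smallest set among \textbf{Branch}$(A\cup\{j\},k)$, for $j\in\Gamma[i]\setminus A$\;
\end{algorithm}

\begin{lemma}\label{lem:alg}
For games of degree at most $\Delta$ and any $r\ge1$, an $r$-approximation can be found in time $\min\{\Delta+1,er\}^{n/r}$ times a polynomial in the input size.
\end{lemma}

\begin{proof}
Put $k=\lfloor n/r\rfloor$. If $\opt>k$, then $\opt>n/r$ and every DCS, including $N$, is an $r$-approximation. So it suffices to find a minimum DCS when there is one, say $A^*$, of size at most $k$.

The recursion tree of \textbf{Branch}$(\emptyset,k)$ has depth at most $k$ and at most $(\Delta+1)^k$ leaves. By Observation~\ref{obs:local}, one of its branches stays inside $A^*$ until it reaches a DCS, which is then minimum.

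Alternatively, as in~\cite{BLP}, test all the sets of size at most $k$. Their number is $\sum_{j\le k}\binom nj\le r^{n/r}(1+1/r)^n\le(er)^{n/r}$.
\end{proof}

\subsection{Tight Bounds}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $3\le\Delta(n)\le n$, and consider games of degree at most $\Delta$.
\begin{enumerate}
\item There is a polynomial-time $(n\log\Delta/\log n)$-approximation.
\item Under ETH, no polynomial-time algorithm has ratio $o(n\log\Delta/\log n)$, even when every player has two strategies and $s$ and $d$ are equilibria. If $\Delta\ge6$, this holds even for swap instances.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:alg}, since $(\Delta+1)^{\log n/\log\Delta}\le n^2$.

For part 2, suppose that a polynomial-time algorithm has ratio $r=o(n\log\Delta/\log n)$. Fix a rational $\gamma>0$. Given a sparse formula with $m$ clauses, put
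\[
 n=2^{\lceil\gamma m\rceil},\qquad D=\min\{\Delta(n),\lfloor\sqrt n\rfloor\}.
\]
Let $m$ be large. Then $D\ge\min\{\Delta,6\}$ and $\log D\ge\frac13\log\Delta$. Using $m\le(\log n)/\gamma$ and $\Delta\le n$, we obtain
\begin{equation}\label{eq:K}
 K\le\Bigl(\frac{21}{\gamma}+1\Bigr)\frac{\log n}{\log\Delta}.
\end{equation}
Hence $40KD=O(\sqrt n\log n)$ is at most $n$, and Proposition~\ref{prop:gap} applies. Moreover, \eqref{eq:K} gives $4Kr=o(n)$, so~\eqref{eq:decide} holds for large $m$.

We have decided the formula in time $O(n^a)=O(2^{a\gamma m})$, where the exponent $a$ does not depend on $\gamma$. Choosing $\gamma<\delta/a$ contradicts~\eqref{eq:eth}.
\end{proof}

Thus, under ETH, no polynomial-time algorithm for unrestricted games has a sublinear ratio, and bounding the degree by a constant $\Delta\ge3$ saves exactly a logarithmic factor. The next theorem shows that Lemma~\ref{lem:alg} also makes the best use of additional time.

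\begin{theorem}\label{thm:trade}
Let $3\le\Delta(n)\le n$, let $2\le r(n)\le n$ be an integer function computable in time polynomial in $n$, and put
\[
 \tau(n)=\frac nr\log\min\{\Delta,r\}.
\]
\begin{enumerate}
\item Games of degree at most $\Delta$ admit an $r$-approximation in time $2^{3\tau}$ times a polynomial in the input size.
\item Under ETH, there is a constant $c>0$, independent of $\Delta$ and $r$, with the following property. If $\tau(n)/\log n\to\infty$ and $\tau(n+1)\le2\tau(n)$ for large $n$, then no $r$-approximation for these games runs in time $2^{c\tau}n^{O(1)}$. This holds for two strategies per player and equilibria $s$ and $d$, and, if $\Delta\ge6$, for swap instances.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:alg}, since $\Delta+1\le\Delta^3$ and $er\le r^3$.

For part 2, put $\Lambda=10^4$ and $c=\delta/(3\Lambda)$, and suppose that such an algorithm exists. Fix $n_0$ from which on all the assumed inequalities hold. Given a sparse formula with $m$ clauses, find the least $n\ge n_0$ with $\tau(n)\ge\Lambda m$. This takes time polynomial in $n$ and $m$. As $m$ grows, so does $n$, and for large $m$ minimality gives $\tau(n-1)<\Lambda m$. The two growth conditions then yield
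\[
 \Lambda m\le\tau(n)<2\Lambda m\qquad\text{and}\qquad\log n=o(m).
\]
Also, $n/r\ge\tau(n)/\log n\to\infty$.

Take $D=\min\{\Delta,3r\}$. Then $D\ge\min\{\Delta,6\}$ and $D\ge\min\{\Delta,r\}$. For large $m$,
\begin{equation}\label{eq:K2}
 K\le\frac{7\tau(n)}{\Lambda\log D}+1\le\frac{7n}{\Lambda r}+1\le\frac{8n}{\Lambda r}.
\end{equation}
Therefore $40KD\le960n/\Lambda\le n$ and $4Kr\le32n/\Lambda<n/20$. By Proposition~\ref{prop:gap} and~\eqref{eq:decide}, we decide the formula in time $2^{2c\Lambda m+o(m)}=O(2^{\delta m})$, contradicting~\eqref{eq:eth}.
\end{proof}

For example, under ETH, ratio $\lceil\sqrt n\rceil$ takes time $2^{\Theta(\sqrt n)}$ for majority games of degree at most $6$, and time $2^{\Theta(\sqrt n\log n)}$ for majority games of unrestricted degree.

\section{Easier Cases}\label{sec:special}

\subsection{Strict Equilibria}

Most players in Lemma~\ref{lem:ring} are indifferent between the colours. We now determine how much is gained by excluding ties. Under ETH, the best polynomial-time ratio becomes $\Theta(\Delta)$, so strictness helps greatly for small degrees, while the unrestricted problem remains linearly hard.

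\begin{theorem}\label{thm:strict}
Games of degree at most $\Delta$ in which $s$ is a strict NE admit a polynomial-time $(\Delta+1)$-approximation. For strict swap instances of degree at most $\Delta$, the following hold.
\begin{enumerate}
\item If $25\le\Delta\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, there is no polynomial-time $(\Delta/25)$-approximation, unless $\mathrm{P}=\mathrm{NP}$.
\item If $7\le\Delta\le n$, then under ETH no polynomial-time algorithm has ratio $o(\Delta)$.
\item If $\Delta\ge25r$, the lower bound of Theorem~\ref{thm:trade} holds, under the same assumptions.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $M=\{i:s_i\ne d_i\}$ is a DCS, because $x^M=d$. If $s$ is strict, no member of $M$ is content under $\emptyset$. By Observation~\ref{obs:local}, each of them belongs to, or has a neighbour in, a fixed minimum DCS. Hence $|M|\le(\Delta+1)\opt$.

For the lower bounds, we prove a strict version of Proposition~\ref{prop:gap}. Let $6\le D<\Delta$ and $n\ge40KD$. Apply Lemma~\ref{lem:blocks}, and assume that it does not decide $\varphi$. Then $n\ge80p\ge160$. Put
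\[
 B=\lceil n/\Delta\rceil+1\le n/7+2\le n/5,
\]
and apply Lemma~\ref{lem:ring} with $n-B\ge n/2\ge40p$ players. At least $n/5\ge B$ of these have surplus $0$. They can be split into at most $B$ monochromatic groups of size at most $\Delta$, and hence, by splitting further, into exactly $B$ nonempty such groups. Give each group a new player of its colour, a \emph{booster}, adjacent to all its members. All the surpluses are now positive, so we have a strict swap instance with $n$ players and degree at most $\Delta$.

Consider an uncontrolled player who has a booster. Let $h$ be the number of her controlled old friends minus the number of her controlled rivals. By~\eqref{eq:content}, she used to be content when $h\ge0$. Now she needs $h\ge0$ if her booster is controlled, and $h\ge1$ otherwise. The conditions of the other old players are unchanged. Therefore, adding all the boosters to an old DCS gives a new one, and removing the boosters from a new DCS gives an old one. Since $4K+B\le6K+n/\Delta$,
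\begin{equation}\label{eq:strictgap}
 \opt\le6K+n/\Delta\ \text{ if $\varphi$ is satisfiable,}\qquad \opt\ge n/20\ \text{ otherwise.}
\end{equation}
It remains to choose the parameters so that the ratio times $6K+n/\Delta$ is below $n/20$.

For part 1, take $D=6$ and $n$ as in Theorem~\ref{thm:np}. Then $K\Delta\le8m\,n^{1-\epsilon}=n/250$, so $(\Delta/25)(6K+n/\Delta)<n/20$.

For part 2, take $n$ as in Theorem~\ref{thm:main} and $D=\min\{\Delta-1,\lfloor\sqrt n\rfloor\}$. Bound~\eqref{eq:K} still holds. Since $x/\log x$ increases for $x\ge3$, we have $\log n/\log\Delta\le n/\Delta$. Thus $6K+n/\Delta=O(n/\Delta)$ for fixed $\gamma$, and ratio $o(\Delta)$ separates the two cases of~\eqref{eq:strictgap}. A small $\gamma$ again contradicts~\eqref{eq:eth}.

For part 3, take $n$ as in Theorem~\ref{thm:trade} and $D=3r<\Delta$. By~\eqref{eq:K2}, $r(6K+n/\Delta)\le48n/\Lambda+n/25<n/20$. The running time analysis is unchanged.
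\end{proof}

\subsection{Small Degrees}

Degree $3$ in Theorem~\ref{thm:np} cannot be lowered, and majority games of degree $3$ are much easier than general games of that degree.

\begin{proposition}\label{prop:small}
In games of degree at most $2$, a minimum DCS can be found in polynomial time. Majority games of degree at most $3$ admit a polynomial-time $8$-approximation.
\end{proposition}

\begin{proof}
At degree at most $2$, each component is a path or a cycle and can be treated separately. Whether a player is controlled or content depends on the membership in $A$ of at most three consecutive players. Try all the choices for the first two players, and proceed along the component by dynamic programming, remembering the choices for the last two. On a cycle, finish by checking the conditions of the first and the last player.

In a majority game of degree at most $3$, each player has at most one neighbour of the other colour in $d$, because $d$ is an NE. These pairs form a matching. Let $B$ be the set of players who are not content under $\emptyset$, and let $A$ consist of $B$ and their partners in the matching. Observation~\ref{obs:local} gives $|A|\le2|B|\le8\opt$. A player $i\notin A$ has $\mu(i)\ge0$, and she has no partner in $A$, so $e(j,i)\ge0$ for all $j\in A$. She is content by~\eqref{eq:margin}.
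\end{proof}

\section{Potential Games}\label{sec:potential}

Majority games have an exact potential, the number of monochromatic edges. Our bounds for them thus apply to potential games. We add a consequence for congestion games, and then examine which complexity assumptions linear hardness needs.

\subsection{Linear Congestion Games}

\begin{corollary}
All the above lower bounds for swap instances of degree at most $\Delta$ hold, under the same assumptions, for congestion games in which every resource has cost function $c(x)=x$ and is available to at most two players, and every player has two strategies of at most $\Delta$ resources each.
\end{corollary}

\begin{proof}
For each edge $\{i,j\}$ with $i<j$ and each colour $a$, create a resource that $i$ uses when playing $a$ and $j$ uses when playing $1-a$. The edge costs each endpoint $1$ if their colours agree, and $2$ otherwise. A non-isolated player $i$ thus pays $2\deg(i)-u_i$. Give each isolated player one private resource per colour. All the best responses are preserved.
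\end{proof}

\subsection{Common-Interest Games}

If the utilities are available only as a black box, no complexity assumption is needed.

\begin{proposition}
Let $1\le k\le n-2$ and $1\le r<(n-1)/k$. A randomised algorithm that accesses the utilities only by queries, and returns an $r$-approximation with probability at least $1/2$, needs at least $\frac12\binom nk-1$ queries in the worst case. This holds even when all the players have two strategies and the same utility function, and $s$ and $d$ are strict equilibria. In particular, polynomially many queries cannot give ratio $o(n)$.
\end{proposition}

\begin{proof}
Identify a profile with the set $X$ of the players who play $1$, and let $s=\emptyset$ and $d=N$. For a set $T$ of size $k$, let the common utility be $1$ at $N$, $-k-2$ at $T$, and $-|X|$ elsewhere. Both $s$ and $d$ are strict equilibria. Adding a player to $T$ raises the utility, whereas adding a player to any other set of size at most $n-2$ lowers it. So $T$ is the only DCS of size below $n-1$, and the algorithm must return $T$.

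Choose $T$ uniformly, and fix the random bits of an algorithm making at most $q$ queries. Until it queries $T$, it receives answers that do not depend on $T$. It can therefore succeed for at most $q+1$ choices of $T$. Averaging over the random bits gives $(q+1)/\binom nk\ge1/2$. The last claim follows by taking $k$ to be an arbitrarily large constant.
\end{proof}

\subsection{Coordination Games}

For majority games of unrestricted degree, we identify the exact assumption behind linear hardness. Call a ratio \defined{computably sublinear} if it equals $n/g(n)$ for a computable, nondecreasing and unbounded function $g$ with integer values $1\le g(n)\le n$.

We use two known facts. Dominating Set, parameterised by the solution size, is W[2]-complete~\cite{DF}. Deciding whether a finite relational structure satisfies a sentence $\exists x_1\dots\exists x_k\forall y\,\psi$, where $\psi$ is quantifier-free, is in W[2] when parameterised by the length of the sentence~\cite{DFR,FG}. As usual, FPT means solvability in time $f(k)$ times a polynomial, for a computable $f$.

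\begin{theorem}\label{thm:w2}
The following are equivalent.
\begin{enumerate}
\item $\mathrm{FPT}=\mathrm{W}[2]$.
\item Majority games admit a computably sublinear ratio in polynomial time.
\item Swap instances admit a computably sublinear ratio in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Given an instance and $k\ge1$, form a structure on $N$ with two binary relations, for $e(j,i)=1$ and for $e(j,i)=-1$, and with unary relations $P_t=\{i:\mu(i)+2t\ge0\}$ for $-k\le t\le k$. By~\eqref{eq:margin}, distinct players $x_1,\dots,x_k$ form a DCS exactly when every $y$ satisfies
\[
 \bigvee_{j=1}^k(y=x_j)\ \vee\bigvee_{\eta\in\{-1,0,1\}^k}\Bigl(P_{\eta_1+\dots+\eta_k}(y)\wedge\bigwedge_{j=1}^k e(x_j,y)=\eta_j\Bigr).
\]
So the existence of a DCS of size $k$ is expressed by a sentence of the above form, whose length depends only on $k$. Additional unary relations can fix $x_1,x_2,\dots$ one at a time, which lets us find such a set if it exists. Under assumption 1, this takes time $f(k)n^{O(1)}$, with $f$ computable and increasing.

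Let $g(n)$ be the largest $k\le n$ with $f(k)\le n$, or $1$ if there is none. Test the empty set and then the sizes $1,\dots,g(n)$, and return $N$ if nothing is found. By taking $f$ to be time-constructible, we can compute $g(n)$ in polynomial time. The whole algorithm is then polynomial and has ratio $n/g(n)$.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Let a graph on a vertex set $V$ and an integer $k\ge2$ be an instance of Dominating Set. We may assume that $|V|\ge2$ and that no single vertex dominates the graph. Put $U=V\times\{1,\dots,k\}$. The conflicts are the pairs $\{(v,j),(w,j)\}$ with $v\ne w$. The demands are the sets $\Gamma[v]\times\{1,\dots,k\}$, where $\Gamma[v]$ is the closed neighbourhood of $v\in V$. Since
\[
 \alpha(v,j)=|\Gamma[v]|\le|V|-1=\kappa(v,j),
\]
this is a selection system, with $p=k\binom{|V|}2$ conflicts. It is $6p$-bounded, because $|U|\le2p$ and $\kappa\le p$. Every selection has at most $k$ elements, and a selection exists exactly when the graph has a dominating set of size at most $k$.

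Let the assumed ratio be $n/g(n)$. Compute the least $n_k$ with $g(n_k)>10(2k+2)$, and apply Lemma~\ref{lem:ring} with $D=6p$ and $n=\max\{40p,n_k\}$. If the dominating set exists, then $\opt\le2k+2$, and the algorithm returns fewer than $n/10$ players. Otherwise $\opt\ge n/10$. Hence Dominating Set is in FPT.
\end{proof}

Thus, excluding computably sublinear ratios for majority games from $\mathrm{P}\ne\mathrm{NP}$ alone would prove that $\mathrm{P}\ne\mathrm{NP}$ implies $\mathrm{FPT}\ne\mathrm{W}[2]$. This explains why Theorem~\ref{thm:main} rests on a stronger hypothesis than Theorem~\ref{thm:np}.

\section{Conclusions and Future Work}

The hardness of direct control does not come from complicated utilities. Players who only want to agree with at most six neighbours already make the problem NP-hard to approximate within $n^{1-\epsilon}$. Under ETH, the best polynomial-time ratio at degree $\Delta\ge3$ is $\Theta(n\log\Delta/\log n)$, and from degree $6$ on, majority games are as hard as arbitrary games, up to a constant factor in this ratio. Strictness of the initial equilibrium lowers it to $\Theta(\Delta)$.

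Majority games of degree $4$ and $5$ remain open. Our conflict guards need three rivals, whereas an equilibrium at these degrees allows at most two, so another idea is required. It would also be interesting to find the best ratio on planar networks, and in singleton congestion games with player-specific strategy sets.

\end{document}
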